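# Stochastic approximation of Lyapunov systems – a short proof of convergence to a local minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for stochastic Lyapunov systems in Chapter 1 of the thesis [T]. In a smooth Banach space the process converges weakly to a critical point of the Lyapunov function. In finite dimensions the limit is a local minimizer, however degenerate the noise may be. The first assertion follows from one lemma on real sequences, and the second from one second moment estimate for a pair of orbits. The lemma also gives the version of the theorem for flows in a Hilbert space. We use no vector valued martingales, no comparison with an averaged flow and no invariant manifolds.

## 0 – Introduction

This note concerns the limits of the process

$$X_{n+1}=X_n-\varepsilon_nH(X_n,V_n),\tag{0.1}$$

where the inputs $V_n$ are independent with a common law $\mu$. The example to keep in mind is $H=\nabla_xG$ on $\mathbb R^d$. Then (0.1) is stochastic gradient descent for $F(x)=\int G(x,v)\,d\mu(v)$, and one hopes that $X_n$ tends to a local minimizer of $F$.

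The main theorem of [T] comes in three statements, all in its Chapter 1, and we prove all three.

- Theorem 1.1 there gives convergence to a critical point in a Banach space. It is our Theorem 1.1.
- Corollary 1.7, the result announced in its abstract, says that in $\mathbb R^d$ the limit is a local minimizer. It is our Theorem 2.1.
- Theorem 2.3 is the version for flows in a Hilbert space. It is our Theorem 3.1.

The process goes back to Robbins and Monro [RM]. The usual proofs that $DF(X_n)\to0$ control a vector valued noise series and then exclude excursions of the gradient away from zero. See [LPW], [BT] and [DK], which allow unbounded noise. In [T] the noise series is handled by Pisier's martingale inequality. For bounded samples a statement about real sequences is enough. Statements of this kind appear in [AIS, Proposition 2] and [M, Lemma A.5], and with a simplified proof in [ES, Lemma 7]. We obtain the one we need in a line by telescoping a cube. This device is borrowed from the continuous time theory of Barbălat's lemma ([Ta], see also [FW]).

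The harder part is to exclude saddle points, and this is where our main simplification lies. The classical theorems ([P], [B]) need noise in an unstable direction, which is not assumed here. The theorems on random initial points in [L] and [MB] are for deterministic iterations. The argument in [T] combines the stable manifold theorem with a comparison principle, its Theorem 1.4, which is false as stated (Example 4.2 below).

The closest work is that of Qiu, Ma, Milzarek and Zhang [QMMZ]. They fix the noise, make a path dependent change of variables, and use a Lyapunov–Perron construction to place the trapped points on a Lipschitz graph. Their framework is broader in several respects: it covers degenerate saddles and sampling without replacement. It does, however, require equicontinuous Jacobians of the maps $H(\cdot,v)$, and its criterion for independent sampling has an extra condition on the steps (Assumption 2.2 and Proposition 2.11 there). We replace the change of variables and the construction of the graph by a single inequality, (2.3) below, and need neither condition.

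Several ingredients of that argument are known. Running two orbits with the same noise, from points that differ in an unstable direction, is an idea from the finite time analysis of perturbed gradient methods ([JGNKJ], [JNGKJ]). Detecting instability by an indefinite quadratic form goes back to Lyapunov and Chetaev. Finishing with a zero–one argument is customary ([P], [B]). What we add is the normalized estimate of Lemma 2.2, which controls the two orbits for all time.

Sections 1, 2 and 3 prove the three statements in turn. Section 4 contains two examples on the hypotheses and is not needed for the proofs. From martingale theory we use two facts:

- An $L_2$–bounded real martingale converges almost surely.
- (Lévy's zero–one law.) For a filtration $(\mathcal F_n)$ and $E\in\sigma(\bigcup\mathcal F_n)$, we have $\mathbb P(E|\mathcal F_n)\to\chi_E$ almost surely.

The letter $C$ denotes deterministic constants that may change from line to line.

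## 1 – Convergence to a critical point in Banach spaces

Let $1<p\le2$ and let $\mathbb B$ be a $p$–smooth Banach space, that is, $\|x+y\|+\|x-y\|\le2+C\|y\|^p$ whenever $\|x\|=1$. Such a space is reflexive, and $\frac12\|x\|^2$ is differentiable. Its derivative is the duality map $J$, which satisfies $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$. It is standard that $J$ is $(p-1)$–Hölder on bounded sets, and we recall the proof in Remark 1.3. In a Hilbert space $J$ is the identity.

The steps are positive, with $\sum\varepsilon_n=\infty$ and $\sum\varepsilon_n^p<\infty$. The inputs are independent of $X_1$, and $\mathcal F_n=\sigma(X_1,V_1,\dots,V_{n-1})$. The map $H$ is measurable, and $h(x)=\int H(x,v)\,d\mu(v)$ exists as a Bochner integral. We assume that (0.1) is a *stochastic Lyapunov system*, so that $DF=J\circ h$ for some $F\in C^1(\mathbb B)$. Put $K_\lambda=\{x: DF(x)=0,\ F(x)=\lambda\}$. The hypotheses of [T] are as follows.

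**A1.** *On each bounded set, the maps $H(\cdot,v)$ are bounded and Lipschitz, uniformly for $\mu$–almost all $v$.*

**A2.** *Each $K_\lambda$ is totally disconnected.*

**A3.** *The bounds in A1 hold on all of $\mathbb B$, and $\inf F>-\infty$.*

As in the proof in [T], A2 refers to the weak topology. We need weak continuity of $F$ and $DF$ only in its mildest sense: $x_n\rightharpoonup x$ implies $F(x_n)\to F(x)$ and $DF(x_n)\rightharpoonup DF(x)$.

**Theorem 1.1.** *Suppose that either*

*(i) A1 holds and the $X_n$ almost surely lie in a fixed ball, or*

*(ii) A3 holds and $F(x)\to\infty$ as $\|x\|\to\infty$.*

*Then, almost surely, $F(X_n)$ has a finite limit $\lambda$ and $\|DF(X_n)\|\to0$. If in addition A2 holds and $F$, $DF$ are weakly continuous, then almost surely $X_n$ converges weakly to a point of $K_\lambda$.*

The reason is that the increments of $\|DF(X_n)\|^3$ are paid for by the decrease of $F$.

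**Lemma 1.2.** *Let $(\xi_n)$ be uniformly bounded real martingale differences. Let $f_n$ be bounded from below, let $a_n\ge0$, and suppose that*

$$f_{n+1}\le f_n-\varepsilon_na_n^2+\varepsilon_n\xi_n+C\varepsilon_n^p,\qquad |a_{n+1}-a_n|\le C\varepsilon_n.\tag{1.1}$$

*Then almost surely $f_n$ converges and $a_n\to0$.*

**Proof:** Since $\sum\varepsilon_n^2<\infty$, the martingale $\sum\varepsilon_n\xi_n$ converges almost surely. So the tails $r_n=\sum_{k\ge n}(\varepsilon_k\xi_k+C\varepsilon_k^p)$ exist and tend to $0$. The sequence $f_n+r_n$ is bounded from below and drops by at least $\varepsilon_na_n^2$ at step $n$. Hence $f_n$ converges and $\sum\varepsilon_na_n^2<\infty$. Now

$$|a_{n+1}^3-a_n^3|\le3C\varepsilon_n(a_n+C\varepsilon_n)^2\le6C\varepsilon_na_n^2+6C^3\varepsilon_n^3$$

is summable, so $a_n$ converges. The limit is $0$ because $\sum\varepsilon_n=\infty$. $\diamond$

**Proof of Theorem 1.1:** Let $B$ be the given ball in case (i) and the whole space in case (ii). On $B$, the map $H$ is bounded, $h$ is bounded and Lipschitz, and $F$ is bounded from below. In particular $DF=J\circ h$ is $(p-1)$–Hölder on $B$, and $\|X_{n+1}-X_n\|\le C\varepsilon_n$. By the mean value theorem,

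$$F(X_{n+1})\le F(X_n)-\varepsilon_n\langle DF(X_n),H(X_n,V_n)\rangle+C\varepsilon_n^p.$$

Thus (1.1) holds with

$$f_n=F(X_n),\qquad a_n=\|h(X_n)\|=\|DF(X_n)\|,\qquad \xi_n=\langle DF(X_n),h(X_n)-H(X_n,V_n)\rangle .$$

This proves the first assertion. In case (ii) it also shows that almost every orbit is bounded.

The second assertion follows from the classical connectedness argument for limit sets, also used in [T]. Fix a bounded orbit $(x_n)$ as above. Its closed span is separable, so its points are separated by a sequence of norm one functionals $\ell_j$. The metric $\rho(x,y)=\sum_{j\ge1}2^{-j}|\ell_j(x-y)|\le\|x-y\|$ gives the weak topology on the closed balls of this span, which are weakly compact. By weak continuity, the set $\Lambda$ of weak limit points of $(x_n)$ is a nonempty compact subset of $K_\lambda$.

If $\Lambda$ is not a single point, A2 splits it into disjoint nonempty compact sets $\Lambda_1,\Lambda_2$. The function $g=\rho(\cdot,\Lambda_1)-\rho(\cdot,\Lambda_2)$ is negative on $\Lambda_1$ and positive on $\Lambda_2$. So $g(x_n)$ changes sign infinitely often, while its increments tend to $0$. Hence $g(x_n)\to0$ along a subsequence, and $g$ vanishes at a point of $\Lambda$. This is a contradiction. $\diamond$

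**Remark 1.3.** Here is the Hölder estimate for $J$. Let $\Phi=\frac12\|\cdot\|^2$, let $x,y,z$ range over a bounded set, and put $s=\frac12(\|x+z\|+\|x-z\|)-\|x\|$. Then $0\le s\le\|z\|$ and $s\|x\|\le C\|x\|^{2-p}\|z\|^p$. By convexity,

$$\Phi(x+z)-\Phi(x)-\langle Jx,z\rangle\le\Phi(x+z)+\Phi(x-z)-2\Phi(x)\le2s\|x\|+2\|z\|^2\le C\|z\|^p.$$

For $\|z\|=\|y-x\|$, convexity then gives

$$\langle Jy-Jx,z\rangle\le\Phi(y+z)-\Phi(x)-\langle Jx,y+z-x\rangle\le C\|y-x\|^p.$$

Taking the supremum over such $z$ yields $\|Jy-Jx\|\le C\|y-x\|^{p-1}$.

## 2 – Convergence to a local minimizer – the two orbit approach

Now let $\mathbb B$ be Euclidean $\mathbb R^d$, so that $p=2$ and $h=\nabla F$. This includes the case $H=\nabla_xG$. Let $L$ be the Lipschitz constant in A3. Two further hypotheses are in force in this part of [T].

**A4.** *For each $n$ and $\mu$–almost all $v$, preimages of Lebesgue null sets under $x\mapsto x-\varepsilon_nH(x,v)$ are null.*

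**A5.** *The critical points of $F$ are non degenerate: $F$ is $C^2$ near each of them, with an invertible Hessian.*

Our A4 is one half of the assumption with that name in [T]. It is automatic if $\varepsilon_nL<1$, since the map then has a Lipschitz inverse. In [T] it is imposed ahead of Corollary 1.7 and not repeated in the statement. It cannot be dropped (Example 4.1).

**Theorem 2.1.** *Assume A3, A4 and A5, that $F(x)\to\infty$ as $\|x\|\to\infty$, and that $X_1$ has a density. Then $X_n$ converges almost surely to a local minimizer of $F$.*

Fix a critical point $z$ which is not a local minimizer. The Hessian $A=D^2F(z)$ has an eigenvector $e$ with eigenvalue $-\gamma<0$. Choose $0<c\le\gamma$ such that $\|Aw\|^2\ge2c\|w\|^2$ for all $w$. As $D^2F$ is continuous near $z$, there is a ball $U$ centered at $z$ such that

$$\langle A(x-y),h(x)-h(y)\rangle\ge c\|x-y\|^2\qquad(x,y\in U).\tag{2.1}$$

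Consider the orbit that starts from $x$ at time $N$ and is driven by $V_N,V_{N+1},\dots$. Let $E_N(x)$ be the event that it stays in $U$ and converges to $z$. We show that two points on a line parallel to $e$ are unlikely to be attracted to $z$ together.

**Lemma 2.2.** *There is a constant $C$ such that, for all large $N$ and all $x\ne y$ with $x-y$ parallel to $e$,*

$$\mathbb P\big(E_N(x)\cap E_N(y)\big)\le C\sum_{n\ge N}\varepsilon_n^2 .$$

**Proof:** Take $N$ so large that $\varepsilon_n\|A\|L^2\le c$ for $n\ge N$. Let $x_n,y_n$ be the two orbits and put $w_n=x_n-y_n$. Then

$$w_{n+1}=w_n-\varepsilon_n\eta_n,\qquad\eta_n=H(x_n,V_n)-H(y_n,V_n),\qquad\|\eta_n\|\le L\|w_n\|.$$

Let $I_n$ be the indicator of the event that both orbits lie in $U$ at times $N,\dots,n$. Define the $\mathcal F_n$–measurable variables

$$S_n=\|w_N\|^2+\sum_{k=N}^{n-1}\varepsilon_k\|w_k\|^2,\qquad Z_n=\langle Aw_n,w_n\rangle+cS_n,\qquad R_n=I_n\frac{Z_n^+}{S_n}.$$

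Since $Z_N=(c-\gamma)\|w_N\|^2\le0$, we have $R_N=0$. On $E_N(x)\cap E_N(y)$ we have $I_n=1$, $w_n\to0$ and $S_n\ge S_N>0$, so $R_n\to c$. It remains to bound $\mathbb ER_n^2$.

The increment of $Z_n$ is

$$\Delta_n=Z_{n+1}-Z_n=-2\varepsilon_n\langle Aw_n,\eta_n\rangle+\varepsilon_n^2\langle A\eta_n,\eta_n\rangle+c\varepsilon_n\|w_n\|^2 .$$

When $I_n=1$, (2.1) shows that its conditional mean is at most $\varepsilon_n\|w_n\|^2(-2c+c+c)=0$. Also, summing $\|w_{k+1}\|^2-\|w_k\|^2\le C\varepsilon_k\|w_k\|^2$ gives $\|w_n\|^2\le CS_n$. Therefore

$$I_n\,\mathbb E(\Delta_n|\mathcal F_n)\le0,\qquad|\Delta_n|\le C\varepsilon_nS_n,\tag{2.2}$$

with $C$ independent of $N,x,y$. Since $I_n$ decreases, $S_n$ increases and $Z_{n+1}\le Z_n^++\Delta_n$, we have $R_{n+1}\le|R_n+I_n\Delta_n/S_n|$. Squaring and using (2.2),

$$\mathbb ER_{n+1}^2\le\mathbb ER_n^2+C\varepsilon_n^2 .\tag{2.3}$$

By Fatou's lemma,

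$$c^2\,\mathbb P\big(E_N(x)\cap E_N(y)\big)\le\liminf_n\mathbb ER_n^2\le C\sum_{n\ge N}\varepsilon_n^2 .\qquad\diamond$$

**Proof of Theorem 2.1:** By A5 the critical points are isolated, so there are at most countably many and A2 holds. By Theorem 1.1, $X_n$ converges almost surely to one of them. It suffices to show that $\mathbb P(X_n\to z)=0$ for the point $z$ fixed above.

Put $q_N(x)=\mathbb P(E_N(x))$, a Borel function of $x$. Two events of probability greater than $2/3$ meet with probability greater than $1/3$. So by Lemma 2.2, for large $N$ the set $\{q_N>2/3\}$ has at most one point on each line parallel to $e$. By Fubini's theorem it is Lebesgue null. By A4 and induction $X_N$ has a density, and hence $q_N(X_N)\le2/3$ almost surely.

Let $\Gamma_M$ be the event that $X_n\in U$ for all $n\ge M$ and $X_n\to z$. For large $N\ge M$, the Markov property gives

$$\mathbb P(\Gamma_M|\mathcal F_N)\le q_N(X_N)\le2/3 .$$

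As $N\to\infty$, the left side tends almost surely to $\chi_{\Gamma_M}$. Thus $\mathbb P(\Gamma_M)=0$ for every $M$, and $\{X_n\to z\}=\bigcup_M\Gamma_M$ is a null event. $\diamond$

## 3 – Flows in a Hilbert space

Let $\mathbb H_1\subset\mathbb H_0$ be Hilbert spaces with a compact inclusion. Let $\mathbb H_{-1}$ be the dual of $\mathbb H_1$, with the pairing that extends the inner product of $\mathbb H_0$. Then $\kappa\|\cdot\|_{-1}\le\|\cdot\|_0$ for some $\kappa>0$. Let $G(\cdot,v)$ be differentiable on $\mathbb H_1$, and put

$$F=\int G(\cdot,v)\,d\mu(v),\qquad Q_v=DG(\cdot,v)-DF.$$

The steps are as in Section 1, with $p=1+\alpha$ and $0<\alpha<1$. Put $t_n=\sum_{k<n}\varepsilon_k$. The process solves

$$X'(t)=-DG(X(t),V_n),\qquad t_n\le t\le t_{n+1},\tag{3.1}$$

and $X_n=X(t_n)$. As in [T], solutions are understood to obey the chain rule, which reads

$$F(X_{n+1})-F(X_n)=-\int_{t_n}^{t_{n+1}}\Big(\|DF(X(t))\|_0^2+\big\langle DF(X(t)),Q_{V_n}(X(t))\big\rangle\Big)dt.\tag{3.2}$$

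Of the four assumptions in Section 2 of that chapter we need only the following consequences. B1 comes from the first and fourth, and B2 from the second and third.

**B1.** *Almost surely $X(t)$ stays in a fixed ball $B\subset\mathbb H_1$, and $\|X(t)-X_n\|_1\le C\varepsilon_n^\alpha$ on $[t_n,t_{n+1}]$.*

**B2.** *The maps $DG(\cdot,v):\mathbb H_1\to\mathbb H_{-1}$ and $Q_v:\mathbb H_1\to\mathbb H_1$ are bounded and Lipschitz on bounded sets, uniformly for almost all $v$.*

The *Palais–Smale condition* means that if $F(y_n)\to\lambda$ and $\|DF(y_n)\|_{-1}\to0$, then a subsequence of $(y_n)$ converges weakly to a point of $K_\lambda$. By B1, the limit points of $(X_n)$ in $\mathbb H_0$ are the same as its weak limit points in $\mathbb H_1$.

**Theorem 3.1.** *Assume B1 and B2. Almost surely, $F(X_n)$ has a finite limit $\lambda$ and $\|DF(X_n)\|_{-1}\to0$ along a subsequence. Under the Palais–Smale condition, $\lambda$ is a critical value and every limit point of $(X_n)$ lies in $K_\lambda$.*

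**Proof:** By B2, the functions $F$, $\|DF\|_{-1}^2$ and $\langle DF,Q_v\rangle$ are bounded and Lipschitz on $B$. In (3.2), bound $\|\cdot\|_0$ from below by $\kappa\|\cdot\|_{-1}$, and then replace $X(t)$ by $X_n$. By B1,

$$F(X_{n+1})\le F(X_n)-\varepsilon_n\kappa^2\|DF(X_n)\|_{-1}^2+\varepsilon_n\xi_n+C\varepsilon_n^p,\qquad\xi_n=-\langle DF(X_n),Q_{V_n}(X_n)\rangle .$$

Differentiation under the integral gives $\int\langle\phi,Q_v(x)\rangle\,d\mu(v)=0$ for $\phi\in\mathbb H_1$. By density and B2 the same holds for $\phi\in\mathbb H_{-1}$. So the $\xi_n$ are bounded martingale differences. Put

$$a_n=\kappa\inf_m\big(\|DF(X_m)\|_{-1}+|t_m-t_n|\big).$$

Then $a_n\le\kappa\|DF(X_n)\|_{-1}$ and $|a_{n+1}-a_n|\le\kappa\varepsilon_n$. By Lemma 1.2, almost surely $F(X_n)$ has a limit $\lambda$ and $a_n\to0$. Hence there are indices $m(n)$ with

$$\|DF(X_{m(n)})\|_{-1}\to0,\qquad|t_{m(n)}-t_n|\to0 .$$

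In particular $m(n)\to\infty$, which proves the first assertion.

By (3.1) and B2, $\|X_{m(n)}-X_n\|_{-1}\le C|t_{m(n)}-t_n|\to0$. Both sequences are bounded in $\mathbb H_1$, so $X_{n_j}\rightharpoonup x$ implies $X_{m(n_j)}\rightharpoonup x$. The Palais–Smale condition, applied to the latter sequence, gives $x\in K_\lambda$. Limit points exist by B1, so $\lambda$ is a critical value. $\diamond$

## 4 – Concluding remarks

We close with two examples on the hypotheses of Section 2. Neither has any noise, and in both $X_1$ has an everywhere positive density.

**Example 4.1.** *A4 is needed.* Take $d=1$ and $\varepsilon_1=1$. Let $F$ satisfy the other hypotheses of Theorem 2.1, with a local maximum at $0$ and with $F'(x)=x$ on $[1,2]$. If $X_1\in[1,2]$, then $X_n=0$ for all $n\ge2$.

Theorem 1.4 in Chapter 1 of [T] makes the following claim under A3 and A4. If almost every solution of $\dot z=-\nabla F(z)$ converges to a point of a set $\mathcal C$, then almost every orbit of (0.1) with a limit point converges to a point of $\overline{\mathcal C}$. The next example refutes this, which is why that intermediate statement has no counterpart here. It also shows that A5 must be read in the usual $C^2$ sense.

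**Example 4.2.** Let $F_0(x,y)=\varphi(x)+\theta(y)$ be smooth and coercive, with bounded first and second derivatives. Choose it equal to $(x^2-y^2)/2$ on $[-1,1]^2$, and with no critical points other than the origin and non degenerate minima at $(0,\pm2)$. Let $\psi$ be smooth, even in $y$, supported in the disc of radius $2$, and equal to $x^2+2y^2$ on the unit disc. Put

$$z_n=\Big(\frac1n,0\Big),\qquad r_n=\frac1{n(n-1)(n-2)},\qquad F(z)=F_0(z)+\sum_{n\ge N}r_n^2\,\psi\Big(\frac{z-z_n}{r_n}\Big).$$

For large $N$ the discs $D_n=B_{2r_n}(z_n)$ are disjoint and $\partial_xF\ge x/2$ on them, so $F$ has the same critical points as $F_0$. Also $\nabla F$ is bounded and $L$–Lipschitz, with $L$ independent of $N$. Take $N>L$, $H=\nabla F$ and $\varepsilon_n=1/(n+1)$, and number the steps from $N$. Then A3 holds. Each step is bi-Lipschitz, so A4 holds even in the two sided form of [T].

On $B_{r_n}(z_n)$ we have $\nabla F(z)=z_n+3(z-z_n)$. Since $(1-\varepsilon_n)z_n=z_{n+1}$ and $(1-3\varepsilon_n)r_n=r_{n+1}$, step $n$ maps $B_{r_n}(z_n)$ onto $B_{r_{n+1}}(z_{n+1})$. So the process converges to the origin with positive probability.

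On the other hand, every solution of $\dot z=-\nabla F(z)$ converges to one of the three critical points, and the $x$–axis is invariant. Suppose that a solution off this axis tends to the origin. From some time on it stays in $[-1,1]^2$, where it spends time $O(nr_n)=O(n^{-2})$ in $D_n$. The derivative of $\log|y|$ is at least $-L$ in the discs and equals $1$ elsewhere in the square. This forces $|y|\to\infty$, a contradiction. Hence almost every solution converges to a point of $\mathcal C=\{(0,\pm2)\}$, and the claim fails.

Finally, $\nabla F-\nabla F_0=O(\|z\|^3)$, so $F$ has an invertible second derivative at the origin. Thus Theorem 2.1 would be false if A5 asked only for an invertible second derivative at each critical point.
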